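# The optimal rate of price adjustment in the decarbonization mean-field game

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavigne and Tankov compute the equilibrium stochastic discount factor of their decarbonization game by repeatedly evaluating the aggregate supply of the firms. They bound the optimality gap after $k$ evaluations by $O(1/k)$. We determine how far this rate can be improved under their assumptions. We consider all schemes in which each trial discount factor is a measurable function of the investors' belief density and of the supplies already observed. Among these schemes, the optimal worst-case rate is $\exp(-\Theta(\sqrt{k\ln k}))$. The lower bound holds for every $k\ge 2$ in a single market with quadratic emission costs, and rules out linear convergence. An explicit scheme attains the rate for every cost function allowed by Lavigne and Tankov. Their own algorithm reaches $\exp(-\Omega(\sqrt k))$ when its weights are replaced by $(k+p)^{-1/2}$ with $p$ large.

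## 1 Introduction

The effect of green investors on carbon emissions passes through prices, so quantifying it requires computing a market equilibrium. In the mean-field game of Lavigne and Tankov [11], this equilibrium is a stochastic discount factor. They approximate it by a Frank–Wolfe iteration, which announces a discount factor, computes the aggregate terminal value that the firms supply in response, and revises the announcement. The expensive step is the firms' response, which involves a conditional expectation at every date.

We ask how many responses are needed to reach an accuracy $\varepsilon$. Theorem 2 of [11] gives $O(1/\varepsilon)$. The potential of the game contains an entropy and is therefore strongly convex, so one might hope for $O(\ln(1/\varepsilon))$. We show that, under the assumptions of that theorem, the worst-case answer is of order
$$
\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .
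$$
This concerns *price adjustment schemes*, which price two scenarios differently only if the beliefs or an earlier response have distinguished them. The class allows arbitrary step sizes, momentum, multiplicative updates and diagonal preconditioning. It excludes methods that inspect individual firms or bring in other information on the scenarios.

The lower bound comes from a market, built for the purpose, in which each type of firm conceals the next one. Revealing a sector with about $m$ types takes about $m$ responses. We chain about $m\ln m$ sectors, losing only a constant factor in size from one to the next. After about $m^2\ln m$ responses, an error of $\exp(-O(m\ln m))$ remains.

The upper bounds use the fact that raising state prices raises supply in every scenario. At accuracy $e^{-U}$, this positivity bounds the relevant curvature of the potential by $O(U)$, even when the coefficients are merely integrable. A condition number of order $U$ suggests that acceleration should succeed in $U^{3/2}$ steps. The lower bound shows that no scheme in our class achieves this.

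Section 2 recalls the model and defines the schemes. Section 3 states and proves the three main results. Section 4 discusses examples, and Section 5 concludes.

**Related literature.** The closest result is Theorem 2 of [11]. For second-order potential mean-field games with Lipschitz couplings, Lavigne and Pfeiffer [10] prove linear convergence of the generalized conditional gradient method with line search, and fast rates for prescribed weights. With an entropy term, the method is known as entropic fictitious play, studied in continuous time in [4] and for finite sums in discrete time in [14]. Lavigne [9] obtains $O(1/k)$ for convex regularized mean-field problems, and a linear rate under relative smoothness and relative strong convexity. Relative smoothness is not assumed in [11], and our lower bound shows that a linear rate is unavailable there. A different obstruction to acceleration, for general entropy-smooth functions, appears in [1].

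Using positivity to remove the dependence on the size of the coefficients goes back to Luby and Nisan [12] for positive linear programs. See [6] for nonnegative least squares, and [5] for matrix-vector lower bounds on packing and covering programs.

We borrow two ideas from local graph algorithms. Concealing vertices behind geometrically decreasing degrees is due to Kuhn, Moscibroda and Wattenhofer [8]; see also the degree padding in [7]. Saving a doubly logarithmic factor through large multiplicative steps is an idea of Bar-Yehuda, Censor-Hillel and Schwartzman [2]. Our class of schemes is a nonlinear version of the span condition in [13].

## 2 The model and the price adjustment schemes

### 2.1 The mean-field game

We work in the setting of [11]. The filtration $\mathbb F$ is generated by an initial condition, an idiosyncratic Brownian motion and a common Brownian motion $B^0$, all independent. The filtration of $B^0$ is $\mathbb F^0$. A firm with emission rate $\psi$ has terminal value
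$$
V_T=V\mathcal E_{0,T}+\int_0^T e_t\,\mathcal E_{t,T}\,\psi_t\,dt .
$$
Here $V>0$ is its initial value and $e_t>0$ is its emission efficacy. The growth factor $\mathcal E_{t,T}>0$ equals $\exp\int_t^T\mu_s\,ds$ when the volatilities vanish, where $\mu$ is an adapted drift.

Emissions are penalized at rate $\alpha_tc(\psi_t)$, with $\alpha_t>0$. As in [11], $c$ is even and convex, $c(0)=0$, and its conjugate $c^*$ is strongly convex with bounded second derivative. Thus $I=(c^*)'$ satisfies, for some $\kappa\ge1$,
$$
I(0)=0,\qquad \kappa^{-1}\le I'\le\kappa . \tag{1}
$$

Given a discount factor $\xi$, the firm chooses $\psi_t=I\big(\frac{e_t}{\alpha_t}\mathbb E[\xi\mathcal E_{t,T}|\mathcal F_t]\big)$. Let $V_T^\xi$ be the resulting terminal value. The *supply* is
$$
Y(\xi)=\gamma^*\,\mathbb E[V_T^\xi\,|\,\mathcal F_T^0],
$$
where $\gamma^*>0$ is the aggregate risk aversion. Let $Z>0$ be the $\mathcal F^0_T$-measurable belief density of the green investors, and $\rho\in(0,1)$ their proportion. An equilibrium solves
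$$
\xi=\Gamma(\xi):=\frac{Z^\rho e^{-Y(\xi)}}{\mathbb E[Z^\rho e^{-Y(\xi)}]}. \tag{FP}
$$

On $\mathcal F_T^0$-measurable probability densities, the potential is $G(\xi)=\mathbb E[\xi\ln(\xi/Z^\rho)-\xi]+L(\xi)$, where
$$
L(\xi)=\gamma^*\,\mathbb E\Big[\xi V\mathcal E_{0,T}+\int_0^T\alpha_t\,c^*\Big(\frac{e_t}{\alpha_t}\mathbb E[\xi\mathcal E_{t,T}|\mathcal F_t]\Big)dt\Big].
$$
We impose the hypotheses of [11, Theorem 2]:
$$
L(1)<\infty,\qquad \mathbb E\int_0^T\frac{e_t^2}{\alpha_t}\,\mathbb E[Z^\rho\mathcal E_{t,T}|\mathcal F_t]^2\,dt<\infty. \tag{Int}
$$
By [11, Theorem 1], $G$ then has a unique minimizer $\bar\xi$, and $\bar\xi$ solves (FP). The algorithm of [11] is
$$
\xi_{k+1}=(1-\tau_k)\xi_k+\tau_k\Gamma(\xi_k), \tag{FW}
$$
with weights $\tau_k=2/(k+p)$ and $p$ large.

### 2.2 Price adjustment schemes

**Definition 1.** A *price adjustment scheme* is a finite or infinite sequence $(\xi_k)$ of integrable random variables, at which $Y$ is defined, such that $\xi_k$ is measurable with respect to
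$$
\sigma\big(Z,Y(\xi_0),\dots,Y(\xi_{k-1})\big).
$$

The $\xi_k$ need not be positive or normalized. The function producing $\xi_k$ may depend on the market in any way, so normalizations and exact line searches are free. In particular, (FW) started from $\xi_0=1$ is a scheme for every choice of weights.

## 3 The optimal convergence rate

**Additional notations.** Let $\zeta=\Gamma(0)$. We write $\xi=\zeta x$, $\bar\xi=\zeta\bar x$ and $\langle h\rangle=\mathbb E[\zeta h]$. We call $x$ a *density* if $x\ge0$ and $\langle x\rangle=1$, and we set $D(x|x')=\langle x\ln(x/x')\rangle$.

Let $\nu=\gamma^*\alpha_t\,dt\,d\mathbb P$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For $\mathcal F_T^0$-measurable $h$ and progressively measurable $y$, define
$$
(Kh)_t=\frac{e_t}{\alpha_t}\mathbb E[\zeta h\,\mathcal E_{t,T}|\mathcal F_t],\qquad
K^*y=\gamma^*\mathbb E\Big[\int_0^Te_t\mathcal E_{t,T}y_t\,dt\,\Big|\,\mathcal F^0_T\Big],\qquad A=K^*K .
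$$
These operators preserve positivity, and $\int y\,Kh\,d\nu=\langle h\,K^*y\rangle$. Finally, set
$$
S(x)=K^*I(Kx),\qquad \Lambda(x)=\int c^*(Kx)\,d\nu,\qquad F(x)=\langle x\ln x\rangle+\Lambda(x).
$$
Then $S(x)=Y(\zeta x)-Y(0)$. On densities, $F\ge0$ and $G(\zeta x)-F(x)$ is constant.

Since $\zeta$ is at most a multiple of $Z^\rho$, (Int) gives $\|K1\|<\infty$. We enlarge $\kappa$ so that $\|K1\|^2\le\kappa$. The letter $C$ denotes constants depending only on $\kappa$.

**Main results.** The first theorem is the lower bound.

**Theorem 1.** *There is a market satisfying (Int), with $Z=1$, $\alpha=1$ and $c(\psi)=\psi^2/2$, and an absolute constant $C_0$, such that every price adjustment scheme satisfies*
$$
\mathbb E|\xi_k-\bar\xi|\ \ge\ \exp\big(-C_0\sqrt{k\ln k}\big)\qquad\text{for all }k\ge2 .
$$
*If $\xi_k$ is a probability density, then also $G(\xi_k)-G(\bar\xi)\ge\frac12\exp(-2C_0\sqrt{k\ln k})$.*

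The second theorem matches it, up to the constant in the exponent.

**Theorem 2.** *Assume (1) and (Int). For every budget $k\ge2$, there is a price adjustment scheme whose term $\xi_k$ is a probability density with*
$$
G(\xi_k)-G(\bar\xi)\le C\exp\big(-\sqrt{k\ln k}/C\big).
$$
*Besides the supplies, it uses only $Z^\rho$, the numbers $k$ and $\kappa$, pointwise operations and expectations.*

The third theorem shows that (FW), with other weights, loses at most a factor $\sqrt{\ln k}$ in the exponent.

**Theorem 3.** *Assume (1) and (Int). Let $\xi_0=\zeta x_0$ be a probability density with $G(\xi_0)<\infty$, and enlarge $\kappa$ so that $F(x_0)\le\kappa$. For every $p\ge C$ there is $C_p$, depending only on $\kappa$ and $p$, such that the iterates of (FW) satisfy, for $k\ge1$,*
$$
G(\xi_k)-G(\bar\xi)\le
\begin{cases}
C_p\exp(-\sqrt k/C)&\text{if }\tau_k=(k+p)^{-1/2},\\
C_p\,k^{-2}&\text{if }\tau_k=2/(k+p).
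\end{cases}
$$

**Remark 1.** By (5) below and Pinsker's inequality, $(\mathbb E|\xi-\bar\xi|)^2\le2(G(\xi)-G(\bar\xi))$. Theorems 2 and 3 therefore give rates in $L^1$, and the second assertion of Theorem 1 follows from the first.

### 3.1 Preliminary estimates

Let $\mathcal D=\{h:\ K|h|\in L^2(\nu)\}$, which contains all bounded variables. On the nonnegative elements of $\mathcal D$, the maps $S$ and $\Lambda$ are nondecreasing, and $Ax/\kappa\le S(x)\le\kappa Ax$.

**Lemma 1.** *Let $x,x',h\in\mathcal D$ and $y\in L^2(\nu)$. Then*
$$
\frac1{2\kappa}\|K(x'-x)\|^2\le\Lambda(x')-\Lambda(x)-\langle S(x)(x'-x)\rangle\le\frac\kappa2\|K(x'-x)\|^2. \tag{2}
$$
*If $x\ge0$ and $h=0$ on $\{x=0\}$, then*
$$
\|Kh\|^2\le\langle h^2Ax/x\rangle\le\kappa\langle h^2S(x)/x\rangle. \tag{3}
$$
*If $x>0$, then*
$$
\langle x\,(K^*y)^2/S(x)\rangle\le\kappa\|y\|^2. \tag{4}
$$
*If $x$ is a density with $F(x)<\infty$, and $\eta=e^{-S(x)}/\langle e^{-S(x)}\rangle$, then*
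$$
D(x|\bar x)\le F(x)-F(\bar x)\le D(x|\eta),\qquad \langle e^{-S(x)}\rangle\ge e^{-\kappa\|K1\|\|Kx\|}. \tag{5}
$$

*Proof.* Inequality (2) is Taylor's formula for $c^*$.

The next two inequalities are forms of Schur's test. The Cauchy–Schwarz inequality gives $(Kh)^2\le K(h^2/x)\,Kx$, and integrating against $\nu$ proves (3). Likewise $(K^*y)^2\le K^*(y^2/Kx)\,Ax$. Multiplying by $x/Ax$ and applying $\langle\cdot\rangle$ proves (4).

For (5), the convexity of $\Lambda$ gives $F(x')-F(x)\ge D(x'|\eta)-D(x|\eta)$ for every density $x'$. Apply this to the pair $(x,\bar x)$, and then to the pair $(\bar x,x)$, for which $\eta=\bar x$. The last bound follows from Jensen's inequality and $\langle S(x)\rangle=\int I(Kx)K1\,d\nu$. ∎

Since $\|K\bar x\|^2\le2\kappa F(\bar x)\le2\kappa F(1)\le\kappa^3$, we obtain in particular
$$
\bar x\le Ce^{-S(\bar x)}. \tag{6}
$$

### 3.2 Proof of Theorem 1

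We first define countable sets of firm types and of states, and show that types can be separated only one at a time (Lemma 2). We then realize this system as a market (Lemma 3). Finally, we show that the equilibrium prices two long-unseparated states differently (Lemma 4).

**Types and states.** Let $\beta=1/200$. There is one *block* for each integer $m\ge20$, and we omit $m$ from the notation. Set
$$
U=m\ln(m/\beta^2),\qquad J=\lfloor U\rfloor .
$$
The *ranks* $0,1,\dots,m,\infty$ carry the probability weights
$$
p_0=1-\beta,\qquad p_1=\dots=p_{m-1}=\frac{\beta^2}{m-1},\qquad p_m=\beta^2(1-\beta),\qquad p_\infty=\beta(1-\beta)^2 .
$$
We have $U\ge270$ and $p_\infty\ge1/203$, so that
$$
19+\ln(4U/p_\infty)\le U/8. \tag{7}
$$

Let $w_0=e^{2U}$ and $w_s=p_{s-1}w_{s-1}$ for $1\le s\le m$. Then $e^U\le w_s\le e^{2U}$. Put $W=\sum_{r=0}^mp_rw_r$.

We define a symmetric kernel $f$ on the ranks. For $r<s$, let $f(r,s)=w_r$ if $s\ge r+2$, including $s=\infty$, and let $f(r,s)=0$ if $s=r+1$. Choose the diagonal so that
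$$
\sum_rp_rf(s,r)=W\quad\text{for all }s. \tag{8}
$$
This gives $f(\infty,\infty)=0$. The other diagonal entries are nonnegative. Indeed, the off-diagonal part of (8) is at most $\beta w_0\le W$ for $s=0$. For $1\le s\le m$, it is at most $\sum_{r\le s-2}p_rw_r+w_s=\sum_{r\le s-1}p_rw_r\le W$.

Define a second kernel by
$$
\ell(r,s)=1\ \ (r<m),\qquad \ell(m,s)=\frac{\mathbf 1_{s\ne0}}{\beta},\qquad \ell(\infty,s)=\frac{\mathbf 1_{s=0}}{1-\beta}.
$$
Since $p_m/\beta=p_\infty/(1-\beta)=p_m+p_\infty$, we have
$$
\sum_rp_r\ell(r,s)=\sum_rp_r\ell(s,r)=1\quad\text{for all }s. \tag{9}
$$

The block has *sectors* $j=1,\dots,J$, of sizes $n_j=e^{-10U}10^{-6j}$. Its firm types are the pairs $v=(j,s)$, with probabilities $q_v=n_jp_s$. Each state $\omega$ has a probability $P_\omega$ and gives type $v$ an *exposure* $\chi_v(\omega)$. They are listed below, where $r,s$ range over all ranks and unlisted exposures are zero.

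| State | Probability | Exposures |
|---|---|---|
| $\mathrm{int}(j,r,s)$, $1\le j\le J$ | $\frac12n_jp_rp_sf(r,s)$ | $1$ for each of $(j,r)$ and $(j,s)$, or $2$ if $r=s$ |
| $\mathrm{link}(j,r,s)$, $2\le j\le J$ | $n_je^{4U}p_rp_s\ell(r,s)$ | $8$ for $(j-1,r)$, and $1$ for $(j,s)$ |
| seed | $n_1p_0e^{4U}$ | $1$ for $(1,0)$ |

States of probability zero are discarded. Summed over all blocks, the probabilities of the types are less than $1/4$, and so are those of the states. We give the remaining mass to one extra type, which forms its own sector, and to one *neutral* state. Both have zero exposures. Note that $\sum_v\chi_v\le9$.

For a function $z$ on the states, set $y_v(z)=q_v^{-1}\sum_\omega P_\omega\chi_v(\omega)z(\omega)$. Let $\tilde z_j(r,s)$ be the average of $z$ at $\mathrm{int}(j,r,s)$ and $\mathrm{int}(j,s,r)$. Then
$$
\begin{aligned}
y_{j,s}(z)={}&\sum_rp_rf(s,r)\,\tilde z_j(r,s)+e^{4U}\sum_rp_r\ell(r,s)\,z(\mathrm{link}(j,r,s))\\
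&+8\cdot10^{-6}e^{4U}\sum_rp_r\ell(s,r)\,z(\mathrm{link}(j+1,s,r)).
\end{aligned} \tag{10}
$$
We call these the internal, incoming and outgoing terms. For $j=1$, the incoming term is replaced by $e^{4U}\mathbf 1_{s=0}\,z(\mathrm{seed})$. For $j=J$, the outgoing term is absent. By (8) and (9),
$$
y_{j,s}(1)\le2e^{4U}. \tag{11}
$$

**The partitions.** In each block, list the types of finite rank in the order
$$
(1,0),(1,1),\dots,(1,m),(2,0),\dots,(J,m).
$$
Let $\mathcal Q_k$ be the partition of the types in which the first $k+1$ types of each list are singletons, and the remaining types of each sector form one cell.

Let $\mathcal P_k$ be the following partition of the states. Two internal states, or two link states, share a cell if their first types share a cell of $\mathcal Q_k$ and so do their second types. The seeds and the neutral state are singletons. The cells of $\mathcal P_k$ are finite and shrink to singletons as $k$ increases.

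**Lemma 2.** *If $z$ is constant on the cells of $\mathcal P_k$, then $v\mapsto y_v(z)$ is constant on the cells of $\mathcal Q_{k+1}$.*

*Proof.* Let $(j,s)\ne(j,s')$ share a cell of $\mathcal Q_{k+1}$. Neither is $(1,0)$, so the seed plays no role. In each sum of (10), group the indices $r$ according to the cells of $\mathcal Q_k$. It suffices to show that each group has the same total coefficient for $s$ and for $s'$.

By (8) and (9), this holds for a whole sector. It therefore suffices to check the singletons among the first $k+1$ listed types. None of them lies in sector $j+1$ or equals $(j,m)$, since sector $j$ would then consist of singletons.

If $(j,r)$ is one of them, then $(j,0),\dots,(j,r+1)$ are singletons of $\mathcal Q_{k+1}$. Hence $s,s'\ge r+2$, and $f(s,r)=f(s',r)=w_r$.

If $(j-1,r)$ is one of them and $r<m$, then $\ell(r,\cdot)$ is constant. If $r=m$, then $(j,0)$ is a singleton of $\mathcal Q_{k+1}$. Hence $s,s'\neq0$, and $\ell(m,s)=\ell(m,s')$. ∎

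**The market.** Take $T=4$, $\gamma^*=1$, $Z=\alpha=V=1$, quadratic costs and zero volatilities. The initial condition of a firm is its type, which has law $(q_v)$.

Fix times $1=t_{-1}<t_0<t_1<\cdots$ increasing to $2$. We draw a state $\Theta$ with law $(P_\omega)$ in stages. The increment of $B^0$ over $[t_{k-1},t_k]$ selects the cell of $\mathcal P_k$ containing $\Theta$, according to its conditional law given the previous cell. Set
$$
\mathcal G_k=\sigma(B^0_t-B^0_1:1\le t\le t_k),\qquad \mathcal G=\sigma(B^0_t-B^0_1:1\le t\le 4).
$$

Let $\Phi_v=1+\chi_v(\Theta)/q_v$. A firm of type $v$ has drift $\ln\Phi_v$ on $(2,3]$ and zero drift elsewhere. Its growth factor $\mathcal E^v_{t,T}$ is thus $\Phi_v$ for $t\le2$, and $1$ for $t\ge3$.

To specify its efficacy $e_t^v$, define for a time interval $\mathcal T$
$$
N_{\mathcal T}\,\xi=\int_{\mathcal T}\sum_vq_v(e^v_t)^2\,\mathcal E^v_{t,T}\,\mathbb E[\xi\mathcal E^v_{t,T}|\mathcal F^0_t]\,dt .
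$$

- On $[0,1]$, let $e^v_t=1$.
- On $(1,3]$, let $e_t^v$ be a positive constant depending only on the sector, so small that $N_{(1,3]}1\le1/8$. This is possible because each $\Phi_v$ is bounded and each sector is finite.
- On $(3,4]$, let $(e_t^v)^2=1/4-N_{(1,3]}1$, which is positive and $\mathcal F^0_3$-measurable.

The operator $N=N_{(1,4]}$ is symmetric and preserves positivity, and $N1=1/4$. In particular, $\mathbb E[N\xi]=\mathbb E[\xi]/4$. By (11),
$$
\sum_vq_v\,\mathbb E[\Phi_v]^2=\sum_vq_v(1+y_v(1))^2<\infty,
$$
so (Int) holds.

For $\xi\in L^1(\mathcal G)$, put $\hat\xi(\omega)=\mathbb E[\xi|\Theta=\omega]$. Since $\mathcal G$ is independent of $\mathcal F_1^0$,
$$
\begin{aligned}
Y(\xi)&=\sum_vq_v\Phi_v\big(1+\mathbb E[\xi\Phi_v]\big)+N\xi\\
&=\text{constant}+\sum_v\chi_v(\Theta)\big(1+\mathbb E[\xi]+y_v(\hat\xi)\big)+N\xi .
\end{aligned} \tag{12}
$$

**Lemma 3.** *If $\xi\in L^1(\mathcal G_k)$, then $\hat\xi$ is constant on the cells of $\mathcal P_k$, and $Y(\xi)$ is $\mathcal G_{k+1}$-measurable.*

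*Proof.* Given $\mathcal F^0_{t_k}$, the law of $\Theta$ is $P$ conditioned on its cell in $\mathcal P_k$. This proves the first claim.

For each cell $E$ of $\mathcal Q_{k+1}$, the function $\sum_{v\in E}\chi_v$ is constant on the cells of $\mathcal P_{k+1}$. Together with Lemma 2, this shows that the last sum in (12) is $\mathcal G_{k+1}$-measurable.

Next let $1<t\le t_k$. On the event that $\Theta$ lies in a cell $E'$ of $\mathcal P_k$,
$$
\mathbb E[\Phi_v|\mathcal F^0_{t_k}]=1+y_v(\mathbf 1_{E'})/P(E').
$$
By Lemma 2 and the tower property, the $\mathcal G_k$-measurable variable $\mathbb E[\xi\Phi_v|\mathcal F_t^0]$ depends on $v$ only through its cell in $\mathcal Q_{k+1}$. So does $e^v_t$. Grouping the types by cells shows that $N_{(1,t_k]}\xi$ is $\mathcal G_{k+1}$-measurable.

Finally,
$$
N_{(t_k,4]}\xi=\xi\,N_{(t_k,4]}1=\xi\,\big(1/4-N_{(1,t_k]}1\big).
$$
This is $\mathcal G_{k+1}$-measurable, by the previous paragraph applied to the constant $1$. ∎

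**The equilibrium.** The coefficients of each type are $\mathcal G$-measurable, and conditioning on $\mathcal G$ commutes with conditioning on $\mathcal F_t^0$. Jensen's inequality therefore gives $G(\mathbb E[\bar\xi|\mathcal G])\le G(\bar\xi)$. By uniqueness of the minimizer, $\bar\xi$ is $\mathcal G$-measurable.

Set $z(\omega)=\mathbb E[\bar\xi|\Theta=\omega]$, $y_v=y_v(z)$ and $u=\sum_v\chi_vy_v$. By (FP) and (12), $\bar\xi$ is proportional to
$$
\exp\Big(-u(\Theta)-2\sum_v\chi_v(\Theta)-N\bar\xi\Big).
$$
The expectation of this variable is at most $1$. Restricting to the neutral state shows that it is at least $3/4-\mathbb E[N\bar\xi]=1/2$. Hence $\bar\xi\le2$ and $N\bar\xi\le1/2$, so that
$$
e^{-19-u}\le z\le2e^{-u}. \tag{13}
$$

**Lemma 4.** *In every block and every sector $j$,*
$$
y_{j,0}\ge\tfrac{23}8U,\qquad y_{j,\infty}\le\tfrac18U,\qquad y_{j,s}\ge\tfrac34U\quad(1\le s\le m).
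$$
*Moreover, $y_{J,m}\le2U$.*

*Proof.* We have $u\ge y_v$ wherever $\chi_v\neq0$. Thus (11) and (13) give $y_v\le4e^{4U-y_v}$, and so $y_v\le4U$ throughout the block. We now argue by induction on $j$.

*Step 1: rank $0$.* For $j\ge2$, keep only the incoming term with $r=\infty$ in (10). Since $8y_{j-1,\infty}\le U$,
$$
4U\ge y_{j,0}\ge p_\infty\, e^{4U-19-U-y_{j,0}} .
$$
For $j=1$, the seed gives the same inequality. By (7), $y_{j,0}\ge23U/8$.

*Step 2: incoming terms of the other ranks.* Let $s\ne0$. For $j=1$ the incoming term vanishes. For $j\ge2$ we have $\ell(\infty,s)=0$, and $y_{j-1,r}\ge3U/4$ for all finite $r$. By (9) and (13), the incoming term is at most $2e^{4U-6U}=2e^{-2U}$.

*Step 3: rank $\infty$.* The internal term with $r=0$ is at most $2w_0e^{-y_{j,0}}\le2e^{-7U/8}$. For $1\le r\le m$, formula (10) for $y_{j,r}$ shows that
$$
p_rf(\infty,r)\tilde z_j(r,\infty)\le (p_r/p_\infty)\,y_{j,r}.
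$$
In the same way, the outgoing term is at most $8\cdot10^{-6}y_{j+1,0}/p_\infty$. Therefore
$$
y_{j,\infty}\le2e^{-7U/8}+2e^{-2U}+4U\cdot203\,(2\beta^2+8\cdot10^{-6})\le U/8 .
$$

*Step 4: ranks $1,\dots,m$.* The internal term with $r=\infty$ gives
$$
4U\ge y_{j,s}\ge p_\infty e^{U-19-U/8-y_{j,s}}.
$$
By (7), $y_{j,s}\ge3U/4$. This closes the induction.

Sector $J$ has no outgoing term, so $y_{J,m}\le2We^{-y_{J,m}}+2e^{-2U}$. As $W\le e^{2U}$, this forces $y_{J,m}\le2U$. ∎

*Proof of Theorem 1.* Since $Z=1$, the first term $\xi_0$ of a scheme is constant. By Lemma 3 and induction, $\xi_k$ is $\mathcal G_k$-measurable, and $\hat\xi_k$ is constant on the cells of $\mathcal P_k$.

Consider the block $m=\max\{20,\lceil3\sqrt{k/\ln k}\,\rceil\}$. We have
$$
(J-1)(m+1)\ge m^2\ln m\ge k+1,
$$
so sector $J$ is a single cell of $\mathcal Q_k$. Hence $\hat\xi_k$ takes the same value at $\omega=\mathrm{int}(J,m,\infty)$ and at $\omega'=\mathrm{int}(J,0,\infty)$.

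By (13) and Lemma 4,
$$
z(\omega)-z(\omega')\ge e^{-19-17U/8}-2e^{-23U/8}\ge e^{-3U}.
$$
Both states have probability at least $\frac12n_Jp_mp_\infty e^U\ge n_J\ge e^{-24U}$. It follows that
$$
\mathbb E|\xi_k-\bar\xi|\ge P_\omega|\hat\xi_k(\omega)-z(\omega)|+P_{\omega'}|\hat\xi_k(\omega')-z(\omega')|\ge e^{-27U}.
$$
Since $U=m\ln(m/\beta^2)=O(\sqrt{k\ln k})$, the theorem follows. ∎

### 3.3 Proof of Theorem 2

The scheme alternates two moves. An entropic proximal step, solved by acceleration, handles the scenarios whose price needs little increase. A sequence of large multiplicative steps then raises the prices that are far too low.

The first evaluation, at $\xi=0$, yields $\zeta$. After it, each value of $S$ costs one evaluation. Let $U$ be large in terms of $\kappa$, and set
$$
\delta=e^{-U},\quad \tau=U^{-3/4},\quad \vartheta=U^{-3/8},\quad Q=U^{1/10},\quad N=\Big\lceil\frac{50\,\tau U}{\ln U}\Big\rceil,\quad H=48\kappa^4 .
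$$
For large $U$, we have $5\tau U\le N\ln Q\le6\tau U$.

**Algorithm 1.** Start from $x=1$ and repeat the following round $\lceil U/\tau\rceil$ times.

1. Compute $u=S(x)$ and the cap $\varphi=\max\{\delta,\ 25x\min(1,HU/u)\}$. Let
$$
\mathcal B=\{z:\delta\le z\le\varphi,\ \langle z\rangle=1\},\qquad \Psi(z)=\langle z\ln z\rangle+D(z|x)/\tau .
$$
2. Compute the approximate minimizer $w$ of $\Lambda+\Psi$ on $\mathcal B$ described in Lemma 5. Set
$$
z=M(w):=\operatorname{argmin}_{z'\in\mathcal B}\ \langle S(w)z'\rangle+\Psi(z').
$$
3. Let $\mathcal A=\{u\le HU,\ S(w)+\ln z\le-1/\tau\}$ and $g_0=z\mathbf 1_{\mathcal A}$. For $0\le i<N$, let $g_{i+1}=Qg_i$ on $\{S(g_i)\le U\}$ and $g_{i+1}=g_i$ elsewhere.
4. With $g=g_N$ and $s=\vartheta\langle g\rangle/(1-\delta)$, replace $x$ by $x^+=z+\vartheta g-s(z-\delta)$.

We analyze one round, assuming that $x$ is a bounded density with $x\ge\delta$ and $F(x)\le F(1)$. We will check that $x^+$ has the same properties.

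Under this assumption, $\langle u\rangle$, $\langle xu\rangle$ and $\langle x\ln_+x\rangle$ are at most $C$. By Markov's inequality, the set $O=\{u\le C,\ x\le C\}$ satisfies $\langle x\mathbf 1_O\rangle\ge1/2$ for a suitable $C$. We have $\varphi\le25x$, with equality on $O$. In particular, $\mathcal B$ is nonempty.

Progress is measured by
$$
\Pi(x)=F(x)-F(\bar x)+D(x^\circ|x),\qquad\text{where } x^\circ=\delta+(1-\delta)\bar x .
$$

**Lemma 5.** *With at most $C\sqrt{\tau U}\ln U$ evaluations of $S$, one can compute $w\in\mathcal B$ such that $z=M(w)$ satisfies $\|K(z-w)\|^2\le D(z|x)$.*

*Proof.* Let $w_0=\min(x,\varphi)$. We work in $w_0+\mathcal H$, where $\mathcal H$ is the Hilbert space of variables vanishing on $\{\varphi=\delta\}$, with norm $|h|_\varphi^2=\langle h^2/\varphi\rangle$. This affine space contains $\mathcal B$.

On $\{\varphi>\delta\}$ we have $u/x\le25HU/\varphi$. Thus (3) gives $\|Kh\|^2\le25\kappa HU|h|_\varphi^2$, and the gradient of $\Lambda$ is Lipschitz with constant $L_0=25\kappa^2HU$. The function $\Psi$ is $1/\tau$-strongly convex on $\mathcal B$. Consequently $M$ is $\tau L_0$-Lipschitz, and it fixes the minimizer $z^*$ of $\Lambda+\Psi$ on $\mathcal B$.

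We use the accelerated proximal gradient method of Beck and Teboulle [3, Theorem 4.4], which is valid in Hilbert space. It applies to the sum of a convex function with $L_0$-Lipschitz gradient and a proper closed convex function. After $j$ gradient evaluations from any point $w_0$, its optimality gap is at most $2L_0|w_0-z^*|_\varphi^2/(j+1)^2$. Here its proximal steps, like $M$, are pointwise operations once a scalar multiplier is chosen.

By strong convexity, $\lceil4\sqrt{\tau L_0}\rceil$ steps halve the distance to $z^*$. Running the method $\lceil3\log_2U\rceil$ times in succession gives $w\in\mathcal B$ with
$$
|w-z^*|_\varphi\le U^{-3}|w_0-z^*|_\varphi,\qquad\text{hence}\qquad |z-z^*|_\varphi\le U^{-2}|w_0-z^*|_\varphi .
$$
It follows that $|z-w|_\varphi\le4U^{-2}|w_0-z|_\varphi$, and so $\|K(z-w)\|^2\le\frac12|w_0-z|_\varphi^2$.

Finally, $w_0$ lies between $z$ and $x$ pointwise, and $z,w_0\le\varphi$. Therefore
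$$
D(z|x)\ge\langle z\ln(z/w_0)-z+w_0\rangle\ge\tfrac12|w_0-z|_\varphi^2. \qquad∎
$$

The next lemma shows that the proximal step contracts $\Pi$, apart from a loss on $\mathcal A$ caused by the cap.

**Lemma 6.** *We have $F(z)\le F(x)-D(z|x)/(2\tau)$ and*
$$
(1+\tau)\Pi(z)\le\Pi(x)-\frac{D(z|x)}{2\tau}+2\tau U\langle\bar x\mathbf 1_{\mathcal A}\rangle+C\delta .
$$

*Proof. Step 1: optimality conditions.* The variable $z$ is the projection onto $[\delta,\varphi]$ of
$$
\exp\Big(\frac{\ln x+\tau(\lambda-S(w))}{1+\tau}\Big),
$$
where the constant $\lambda$ is chosen so that $\langle z\rangle=1$. Put
$$
n=\tau(\lambda-S(w)-\ln z)-\ln(z/x).
$$
Then $z=\varphi$ where $n>0$, and $z=\delta$ where $n<0$.

We claim that $\lambda\le2/\tau$. Since $0\le w\le25x$, we have $0\le S(w)\le25\kappa^2u$. If $\lambda>2/\tau$, then $\tau(\lambda-S(w)-\ln z)\ge1$ on $O$. At each point of $O$, either $n>0$ and $z=25x$, or $n\le0$ and $\ln(z/x)\ge1$. This gives $\langle z\rangle>1$, a contradiction.

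Now let $v\ge\delta$ be a bounded density. Applying (2) at $w$, once with $z$ and once with $v$, gives
$$
F(z)-F(v)+D(v|z)+\frac{\|K(v-w)\|^2}{2\kappa}\le\langle(v-z)(\lambda-S(w)-\ln z)\rangle+\frac\kappa2\|K(z-w)\|^2 .
$$
Multiply by $\tau$, and use Lemma 5 and the identity $\langle(v-z)\ln(z/x)\rangle=D(v|x)-D(v|z)-D(z|x)$. We obtain
$$
\begin{aligned}
&\tau\Big(F(z)-F(v)+\frac{\|K(v-w)\|^2}{2\kappa}\Big)+(1+\tau)D(v|z)\\
&\qquad\le D(v|x)-\tfrac12D(z|x)+\langle n_+(v-z)\rangle .
\end{aligned} \tag{14}
$$

*Step 2: bounds on $n_+$.* Note that $\lambda-\ln z\le2U$.

On $\{n>0,\ u\le HU\}$ we have $z=25x$, so $\lambda-S(w)-\ln z>3/\tau$. This set is therefore contained in $\mathcal A$, and $n\le2\tau U$ on it.

On $\{n>0,\ u>HU\}$ we have $\ln(x/z)\le\ln(u/(HU))\le\tau u/H$, because $\tau U\ge1$. Thus $n\le\tau(3u/H-S(w))$. In particular, $d:=u-S(w)\ge u/2$ on this set. Hence
$$
n_+\le\min\Big\{\frac{12\tau d^2}{Hu},\ \tau u\Big\}\qquad\text{on }\{u>HU\}. \tag{15}
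$$
Since $d=K^*(I(Kx)-I(Kw))$, inequality (4) gives
$$
\langle xd^2/u\rangle\le\kappa^3\|K(x-w)\|^2,\qquad \langle\bar xd^2/S(\bar x)\rangle\le\kappa^3\|K(x-w)\|^2. \tag{16}
$$

*Step 3: the choice $v=x$.* On $\{u\le HU\}$ we have $n_+(x-z)\le0$. By (15), (16) and the value of $H$,
$$
\langle n_+(x-z)\rangle\le\frac{\tau}{4\kappa}\|K(x-w)\|^2.
$$
Then (14) yields
$$
F(z)\le F(x)-\frac{D(z|x)}{2\tau}-\frac{\|K(x-w)\|^2}{4\kappa}. \tag{17}
$$

*Step 4: the choice $v=x^\circ$.* We have $x^\circ-z\le\bar x$, and $F(x^\circ)\le F(\bar x)+C\delta$ by convexity.

Split $\{u>HU\}$ in two parts. Where $S(\bar x)\le U$, (15) gives $n_+\le\tau d^2/S(\bar x)$. Where $S(\bar x)>U$, we use $n_+\le\tau u$ together with $\bar x\le C\delta$, which follows from (6). Therefore
$$
\langle n_+\bar x\rangle\le2\tau U\langle\bar x\mathbf 1_{\mathcal A}\rangle+\tau\kappa^3\|K(x-w)\|^2+C\delta .
$$
Insert this bound in (14) and add (17). As $\tau\kappa^3\le1/(4\kappa)$, the lemma follows. ∎

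The multiplicative steps recover the loss on $\mathcal A$.

**Lemma 7.** *The variable $x^+$ is a bounded density with $x^+\ge\delta$. Moreover, $F(x^+)\le F(z)+\frac\kappa2D(z|x)$ and*
$$
\Pi(x^+)\le\Pi(z)+\frac\kappa2D(z|x)-2\tau U\langle\bar x\mathbf 1_{\mathcal A}\rangle+CU\delta .
$$

*Proof.* On $\mathcal A$ we have $z\le e^{-1/\tau}$. Hence $\langle g\rangle\le Q^Ne^{-1/\tau}$ and $s\le1/2$. The first assertion follows from $x^+-\delta=(1-s)(z-\delta)+\vartheta g$.

*Step 1: the size of $Kg$.* Since $g_0\le25x$ and $u\le HU$ on $\mathcal A$,
$$
\|Kg_0\|^2=\langle g_0Ag_0\rangle\le CU\langle g_0\rangle.
$$
Where $g_{i+1}\neq g_i$, we have $Ag_{i+1}\le Q\kappa S(g_i)\le Q\kappa U$. Thus
$$
\|Kg_{i+1}\|^2-\|Kg_i\|^2\le2\langle(g_{i+1}-g_i)Ag_{i+1}\rangle\le2Q\kappa U\langle g_{i+1}-g_i\rangle .
$$
Summing over $i$ gives
$$
\|Kg\|^2\le CQU\langle g\rangle. \tag{18}
$$

Let $\mathcal A'=\mathcal A\cap\{g\neq Q^Nz\}$. By monotonicity of $S$, we have $S(g)>U$ on $\mathcal A'$. Split $\mathcal A'$ according to whether $S(\bar x)\le U$, and use (4), (6) and (18). This gives
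$$
\langle\bar x\mathbf 1_{\mathcal A'}\rangle\le\frac1U\Big\langle\frac{\bar x\,S(g)^2}{S(\bar x)}\Big\rangle+C\delta\le CQ\langle g\rangle+C\delta. \tag{19}
$$

*Step 2: the change in $F$.* We have $x^+\le z+\vartheta g$. Monotonicity of $\Lambda$, (2), Young's inequality and Lemma 5 give
$$
\Lambda(x^+)-\Lambda(z)\le\vartheta\langle S(w)g\rangle+\kappa\vartheta^2\|Kg\|^2+\frac\kappa2D(z|x).
$$
Since $z/2\le x^+\le(1+Q^N)z$ and $z\ln_+(2/z)\le1$,
$$
\langle x^+\ln x^+\rangle-\langle z\ln z\rangle\le\langle(x^+-z)\ln x^+\rangle\le\vartheta\langle g(\ln z+7\tau U)\rangle+s .
$$
Add the two bounds, and use (18), $s\le2\vartheta\langle g\rangle$ and the definition of $\mathcal A$. We obtain
$$
F(x^+)-F(z)-\frac\kappa2D(z|x)\le\vartheta\langle g\rangle\Big(-\frac1\tau+7\tau U+2+C\vartheta QU\Big)\le-\frac{\vartheta\langle g\rangle}{2\tau}.
$$
The last inequality holds because $1/\tau=U^{0.75}$, while $\tau U=U^{0.25}$ and $\vartheta QU=U^{0.725}$.

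*Step 3: the change in relative entropy.* We have $x^+\ge(1-s)(z+\vartheta g)$, $\ln(\vartheta Q^N)\ge4\tau U$ and $x^\circ\ge\bar x/2$. Hence
$$
D(x^\circ|x^+)-D(x^\circ|z)\le4\vartheta\langle g\rangle-2\tau U\langle\bar x\mathbf 1_{\mathcal A\setminus\mathcal A'}\rangle .
$$
Combining this with Step 2 and (19) yields
$$
\Pi(x^+)\le\Pi(z)+\frac\kappa2D(z|x)-2\tau U\langle\bar x\mathbf 1_{\mathcal A}\rangle+CU\delta+\Big(C\tau UQ-\frac{\vartheta}{4\tau}\Big)\langle g\rangle .
$$
The last term is nonpositive, since $\tau UQ=U^{0.35}$ and $\vartheta/\tau=U^{0.375}$. ∎

*Proof of Theorem 2.* Lemmas 6 and 7 give $F(x^+)\le F(x)$, so our assumptions on $x$ persist from round to round. They also give
$$
(1+\tau)\Pi(x^+)\le\Pi(x)+CU\delta .
$$
Initially $\Pi(1)\le2F(1)\le C$. After $\lceil U/\tau\rceil$ rounds, therefore,
$$
F(x)-F(\bar x)\le C(1+\tau)^{-U/\tau}+CU\delta/\tau\le Ce^{-U/2}.
$$

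Each round uses at most $C\sqrt{\tau U}\ln U+N+2\le C\tau U/\ln U$ evaluations. The total is at most $CU^2/\ln U$.

For large $k$, take $U=\sqrt{k\ln k}/C'$, with $C'$ large enough in terms of $\kappa$ that the total is at most $k$. Repeat the output $\zeta x$ up to index $k$. For the remaining values $k\le C$, output $\zeta$. Every variable computed is a function of $Z$ and of earlier supplies, as Definition 1 requires. ∎

### 3.4 Proof of Theorem 3

The one-step estimate in [11] has a remainder of order $\tau_k^2$. We show that it can be made exponentially small in $1/\tau_k$. Write
$$
u_k=S(x_k),\qquad \eta_k=\frac{e^{-u_k}}{\langle e^{-u_k}\rangle},\qquad \varepsilon_k=F(x_k)-F(\bar x).
$$
Then (FW) reads $x_{k+1}=(1-\tau_k)x_k+\tau_k\eta_k$. Both sequences of weights satisfy $\tau_{k+1}\le\tau_k\le2\tau_{k+1}$, and $\tau_0$ is as small as we wish for large $p$.

**Lemma 8.** *Let $k\ge n\ge1$, and suppose that $U:=1/(2\kappa^2n\tau_{k-n})\ge1$. If $h$ is bounded and vanishes on $\{u_k>U\}$, then*
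$$
n\tau_k\|Kh\|^2\le4\kappa\langle h^2e^{u_k}\rangle.
$$

*Proof.* For $a,a'\ge0$, condition (1) gives $I((1-\tau)a+\tau a')\ge(1-\kappa^2\tau)I(a)+\tau a'/\kappa$. By positivity of $K$ and $K^*$,
$$
u_{j+1}\ge(1-\kappa^2\tau_j)u_j+\tau_jA\eta_j/\kappa. \tag{20}
$$
All sums below run over $k-n\le j<k$. Since $\kappa^2\sum_j\tau_j\le1/(U+1)$, inequality (20) implies $u_j\le(1+1/U)u_k$ in this range. On $\{u_k\le U\}$ we thus have $u_j\le u_k+1\le U+1$, and
$$
\frac1\kappa\sum_j\tau_je^{u_j}A\eta_j\le\sum_j(u_{j+1}-u_j)e^{u_j}+\kappa^2\sum_j\tau_ju_je^{u_j}\le e^{u_k}+e^{u_k+1}\le4e^{u_k}.
$$
Here we used $(u_{j+1}-u_j)e^{u_j}\le e^{u_{j+1}}-e^{u_j}$.

As $\eta_j\ge e^{-u_j}$, (3) gives $\|Kh\|^2\le\langle h^2e^{u_j}A\eta_j\rangle$ for each $j$. Multiply by $\tau_j$ and sum. ∎

*Proof of Theorem 3. Step 1: boundedness.* Let $h=\eta_k-x_k$, $g_k=D(x_k|\eta_k)$ and $\Delta=\langle h^2/\max(x_k,\eta_k)\rangle$. Between $x_k$ and $\eta_k$, the second derivative of $a\ln a$ is at least $1/\max(x_k,\eta_k)$. With (2) and $\tau_k\le1/2$, this gives
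$$
\varepsilon_{k+1}\le\varepsilon_k-\tau_kg_k-\frac{\tau_k}4\Delta+\frac\kappa2\tau_k^2\|Kh\|^2. \tag{21}
$$
By (5), $g_k\ge\varepsilon_k$.

If $\varepsilon_k\le\kappa$, then $\|Kx_k\|\le C$ and, by (5), $\eta_k\le Ce^{-u_k}$. Hence $\varepsilon_{k+1}\le(1-\tau_k)\kappa+C\tau_k^2\le\kappa$ when $\tau_0$ is small. By induction, these bounds hold for all $k$.

*Step 2: the remainder.* Take $n$ and $U$ as in Lemma 8. Let $h_1,h_2,h_3$ be the restrictions of $h$ to the sets
$$
\{\eta_k>x_k,\ u_k\le U\},\qquad\{\eta_k>x_k,\ u_k>U\},\qquad\{\eta_k\le x_k\}.
$$
Lemma 8, the bound $\eta_k\le Ce^{-u_k}$ and (3) give
$$
\|Kh_1\|^2\le\frac{C\Delta}{n\tau_k},\qquad \|Kh_2\|^2\le Ce^{-2U},\qquad \|Kh_3\|^2\le\kappa U\Delta+\kappa\langle u_kx_k\mathbf 1_{u_k>U}\rangle .
$$
The Fenchel inequality $xa\le(x\ln(x/\eta)-x+\eta)+\eta e^a$, with $a=u_k/2$, yields
$$
\langle u_kx_k\mathbf 1_{u_k>U}\rangle\le2g_k+Ce^{-U/2}.
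$$
Since $\tau_kU\le1/n$, the last term of (21) is at most
$$
\frac Cn\tau_k\Delta+C\tau_k^2\big(g_k+e^{-U/2}\big),
$$
with $C$ independent of $n$.

Fix an integer $n\ge4C$, and then take $\tau_0$ small. Since $\tau_{k-n}\le2^n\tau_k$, we obtain, with a new constant $C\ge2$,
$$
\varepsilon_{k+1}\le(1-\tau_k+C\tau_k^2)\,\varepsilon_k+C\tau_k^2e^{-1/(C\tau_k)}\qquad(k\ge n). \tag{22}
$$

*Step 3: the rates.* We may assume $C\tau_0\le1/2$.

For $\tau_k=(k+p)^{-1/2}$, the sequence $a_k=e^{-1/(C\tau_k)}$ satisfies $a_{k+1}\ge(1-\tau_k/4)a_k$. Induction in (22) gives $\varepsilon_k\le\max(4C,\kappa/a_n)\,a_k$.

For $\tau_k=2/(k+p)$, the sequence $b_k=(k+p)^2\varepsilon_k$ satisfies $b_{k+1}\le e^{C\tau_k^2}b_k+Ce^{-k/C}$ for $k\ge n$. It is bounded because $\sum_k\tau_k^2<\infty$. ∎

## 4 Examples and illustrations

**The lognormal market.** In the numerical model of [11, Section 4], the variables $\alpha_t$, $Z$ and $\mathcal E_{t,T}$ are lognormal, and the efficacy is a square-integrable initial characteristic of the firm. Condition (Int) holds, so Theorems 2 and 3 apply. Theorem 1 is a worst-case statement and does not exclude a faster rate in this particular model.

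**The original weights.** The order $k^{-2}$ in Theorem 3 cannot be improved uniformly over markets with $\kappa=4$. Take $T=2$, $\gamma^*=Z=\alpha=V=1$, quadratic costs, zero volatilities and $\xi_0=1$. Let $E\in\mathcal F^0_1$ have probability $q\in(0,1/2]$. Let $e_t=q$, and let the drift be zero on $[0,1]$ and $\ln(1+\mathbf 1_E/q)$ on $(1,2]$.

Then $\zeta\le2e^{-\mathbf 1_E/q}$, $\|K1\|^2\le2$ and $F(x_0)\le4$, so $\kappa=4$ is admissible for every $q$. By (6), $\bar\xi\le Ce^{-1/q}$ on $E$. On the other hand, the weights $2/(k+p)$ with $p>2$ give
$$
\xi_k\ge d_k:=\prod_{j<k}(1-\tau_j)=\frac{(p-2)(p-1)}{(k+p-2)(k+p-1)} .
$$
For small $q$, (5) yields
$$
G(\xi_k)-G(\bar\xi)\ge\mathbb E\big[\xi_k\big(\ln(\xi_k/\bar\xi)-1\big)\mathbf 1_E\big]\ge q\,d_k\Big(\frac1q+\ln\frac{d_k}C-1\Big).
$$
The right-hand side tends to $d_k$ as $q\to0$. For fixed large $p$, the worst-case rate of the algorithm of [11] with its original weights is thus exactly of order $k^{-2}$.

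## 5 Conclusion

Under the assumptions of [11], price adjustment schemes can reach an accuracy of $\exp(-\Theta(\sqrt{k\ln k}))$ with $k$ evaluations of the supply, and in the worst case they can do no better. The constants of the optimal scheme are very large, and its purpose is to show that the lower bound is sharp. The weights $(k+p)^{-1/2}$ achieve nearly the same rate with no other change to the original algorithm.

All our results assume exact evaluation of the supply. We leave open the effect of Monte Carlo and regression errors, and whether firm-level information allows a faster rate.

## References

[1] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[2] R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/(\epsilon\log\log\Delta))$ rounds. arXiv:1602.03713, 2016.

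[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2(1):183–202, 2009.

[4] F. Chen, Z. Ren and S. Wang. Entropic fictitious play for mean field optimization problem. arXiv:2202.05841, 2022.

[5] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[6] J. Diakonikolas, C. Li, S. Padmanabhan and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.

[7] M. Kapralov, S. Mitrović, A. Norouzi-Fard and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.

[8] F. Kuhn, T. Moscibroda and R. Wattenhofer. What cannot be computed locally! *PODC*, 300–309, 2004.

[9] P. Lavigne. Regularized mean-field optimization problems: a conditional gradient approach in the flat geometry. arXiv:2612.24108, 2026.

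[10] P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. arXiv:2209.12772, 2022.

[11] P. Lavigne and P. Tankov. Decarbonization of financial markets: a mean-field game approach. arXiv:2301.09163, 2023.

[12] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] A. Nitanda, K. Oko, D. Wu, N. Takenouchi and T. Suzuki. Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957, 2023.
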